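# Closed-Loop Convergence of a Real-Time Augmented Lagrangian Algorithm for Economic NMPC with a Periodicity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract—** Real-time algorithms for Economic Nonlinear Model Predictive Control (ENMPC) are usually justified by showing that they stay close to the exact controller. With a periodicity constraint this is not enough, since the exact controller can remain forever on a suboptimal cycle. We analyse directly the closed loop formed by a nominal plant and a variant of the algorithm of Hours, Shukla and Jones, which performs a fixed number of primal iterations and one dual update per time step. The data are analytic and may be nonconvex. Suppose that the cycles below some cost level form a compact set, satisfy linear independence of the constraints, and are each either stable or controllable through their unsaturated inputs. For suitable weights and a sufficiently large iteration count and penalty, plant and algorithm started near any of these cycles converge to a KKT point of the optimal periodic control problem. Dissipativity, strong regularity, fast sampling and a nearly optimal initial guess are not needed. The convergence is exponential under a second-order condition. On a polynomial example, the exact controller stalls and the real-time controller reaches the global optimum.

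## I. INTRODUCTION

An ENMPC controller optimises an economic index, and its main benefit often comes from operating the plant periodically. In real time, its nonconvex program can only be solved approximately. Hours, Shukla and Jones [1] proposed a fixed number of iterations on an augmented Lagrangian, followed by one dual update, at each time step. They bounded the distance to a KKT point of the current program, assuming strong regularity, an accurate initial guess and small state increments. In their experiment, a periodicity constraint is added and a bioreactor settles into an almost periodic mode that outperforms its steady state. Their theory does not say whether such a closed loop converges, or to what.

Most analyses of real-time NMPC are local in the same sense [2]–[4]. When closed-loop stability is obtained, it is inherited from the exact controller [5], [6]. Non-local results are available for feasible iterates with stabilising terminal conditions [7] and for linear plants with convex costs [8]. For an equality-constrained regulation problem, one Newton step with a line search per time step drives the KKT residual to zero [9]. These results do not address convergence to an economically optimal cycle.

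For the periodicity-constrained formulation, there may be no convergence to inherit. Its exact version was studied in [10], [11]. According to the survey [12, Sec. 5.4.4], convergence to a locally optimal cycle is known only under restrictive conditions. Other periodic schemes use an artificial reference [13], a discount [14] or terminal conditions built from a known orbit [15]. Their guarantees concern optimal solutions of the online problem.

In this paper, we prove that a variant of the algorithm of [1] converges in closed loop to a KKT cycle, starting near an admissible cycle that may be far from optimal. Besides analytic data and a compact sublevel set, we require a constraint qualification and a stabilisability condition. The latter covers unstable plants with enough unsaturated inputs, and stable plants with arbitrary saturation. In the second case the exact controller can stall, so the result cannot be obtained from a tracking argument. The required iteration count depends on a single conditioning constant. Without active state bounds, this constant is independent of the horizon for uniformly stable or uniformly controllable plants.

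The proof rests on a function of plant and algorithm that decreases over every period. Its new ingredient is an inequality on the space of multipliers that can hold the exact controller at a suboptimal cycle. Several other ingredients are borrowed. A penalised initial condition appears in robust MPC [16]. Dual steps are bounded by primal progress as in [17], and a squared stationarity residual is added to the Lagrangian as in [18]. The final convergence and saddle avoidance arguments follow [19] and [20].

Section III presents the scheme. Section IV states and proves the convergence results. Section V compares the scheme with the exact controller.

## II. NOTATION

Norms are Euclidean, and $\mathcal B(z,\delta)$ is a closed ball. The projection onto a box $\Omega$ is $P_\Omega$, and its normal cone at $z$ is $\mathcal N_\Omega(z)$. The Jacobian of a map $G$ is $\nabla G$. The subvector of $v$ with indices in $F$ is $v_F$. Indices of shooting nodes are read modulo $N$.

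## III. A REAL-TIME PERIODIC ENMPC SCHEME

### A. Problem formulation

The sampled plant is
$$x_{k+1}=f(x_k,u_k),$$
with stage-cost $l$. The sampling period equals the shooting interval, and there is no model mismatch. The functions $f$ and $l$ are defined on an open set $\mathcal O$. States and inputs are constrained to closed boxes $\mathcal X$ and $\mathcal U$ with nonempty interior. Bounds may be infinite, so constraints can also be imposed through barrier terms in $l$.

Fix $N\ge2$ and let $\Omega:=(\mathcal X\times\mathcal U)^N\subseteq\mathbb R^n$. For a plan $z=(s_i,q_i)_{i=0}^{N-1}\in\mathcal O^N$, set
$$\pi_iz:=s_i,\qquad J(z):=\sum_{i=0}^{N-1}l(s_i,q_i),\qquad G_i(z):=s_{i+1}-f(s_i,q_i).$$
The optimal periodic control problem is
$$\text{minimise } J(z)\quad\text{s.t.}\quad G(z)=0,\ z\in\Omega. \tag{1}$$
Its feasible points are called *cycles*. They include all admissible steady states. We write
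$$L(z,\mu):=J(z)+\mu^\top G(z),\qquad r(z,\mu):=\operatorname{dist}\big(0,\nabla_zL(z,\mu)+\mathcal N_\Omega(z)\big).$$
A *KKT cycle* is a cycle with $r(z,\mu)=0$ for some $\mu$.

At time $k$, the *exact controller* solves (1) with the additional constraint $s_k=x_k$, called the *anchor*, and applies $q_k$. This is ENMPC with the constraint that the prediction returns to the measured state.

### B. Algorithm description

Choose a penalty $\varrho>0$, a ratio $\theta\in(0,1]$, and invertible weight matrices $W_i(z)$ that depend continuously on the plan. Given the stored pair $(z^k,\mu^k)$, put $\sigma:=\theta\varrho$, $\hat W_k:=W_k(z^k)$ and
$$\mathcal L_k(z):=L(z,\mu^k)+\frac\varrho2\|G(z)\|^2+\frac\sigma2\|\hat W_k(\pi_kz-x_k)\|^2 .$$

> **Algorithm 1** Real-time periodic ENMPC, time step $k$
>
> **Constants:** $\varrho$, $\theta$, an integer $M\ge1$, and $\beta,\kappa,\Delta>0$.
>
> **Input:** $z^k\in\Omega$, $\mu^k$ and the state $x_k$.
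>
> **Refinement (optional):** Choose any $y^0\in\Omega\cap\mathcal B(z^k,\Delta)$ with $\mathcal L_k(y^0)\le\mathcal L_k(z^k)-\kappa\|y^0-z^k\|^2$, for instance $y^0=z^k$.
>
> **Gradient projections:** For $j=0,\dots,M-1$, set $y^{j+1}=P_\Omega\big(y^j-\nabla\mathcal L_k(y^j)/(\beta\varrho)\big)$. Set $z^{k+1}=y^M$.
>
> **Dual update:** $\mu^{k+1}=\mu^k+\varrho G(z^{k+1})$.
>
> **Output:** The component $q_k$ of $z^{k+1}$, applied as $u_k$.

The refinement can be computed by the trust region Newton iterations of [1] and discarded if it fails the test. Algorithm 1 differs from [1] in three respects. The warm start is shifted cyclically, which is implicit in the indexing. The descent phase ends with gradient projections. Finally, the anchor carries a weighted penalty and no multiplier.

## IV. CONVERGENCE GUARANTEES

### A. Assumptions and main result

**Assumption 4.1 (Analytic data):** The functions $f$ and $l$ are real analytic on $\mathcal O$. For some level $\bar J$, the set $\mathcal Z$ of cycles with $J\le\bar J$ is nonempty and compact.

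Let $A_i$ and $B_i$ be the Jacobians of $f$ with respect to state and input at $(s_i,q_i)$. For a cycle $z$, let $F$ be the set of *free* coordinates, those not at a bound. Let $\Pi$ be the orthogonal projector onto
$$\mathcal T(z):=\{\xi:\ \nabla G(z)\xi=0,\ \xi_j=0\text{ for }j\notin F\}.$$
The linear independence constraint qualification (LICQ) means that $(\nabla G^\top\lambda)_F=0$ implies $\lambda=0$. We define the *stall space*
$$\mathcal E(z):=\big\{(\zeta_i)_{i=0}^{N-1}:\ \Pi\pi_0^\top\zeta_0=\dots=\Pi\pi_{N-1}^\top\zeta_{N-1}\big\}.$$
If $z$ is a KKT point of all $N$ anchored problems, their anchor multipliers satisfy $\Pi\pi_i^\top\zeta_i=-\Pi\nabla J(z)$. They therefore form an element of $\mathcal E(z)$.

**Assumption 4.2 (Stabilisability):** The weights are defined near $\mathcal Z$. Every $z\in\mathcal Z$ satisfies LICQ, and
$$\sum_i\|W_{i+1}A_iW_i^{-1}\eta_i\|^2<\sum_i\|\eta_i\|^2\quad\text{whenever}\quad 0\ne(W_i^\top\eta_i)_i\in\mathcal E(z). \tag{2}$$

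Thus the plant has to be contractive only in the directions in which re-optimisation can stall.

Call a cycle *stable* if $A_{N-1}\cdots A_0$ has spectral radius below one. Call it *controllable* if no state bound is active and, from every node, the linearised plant is controllable in $N-1$ steps using only free inputs.

**Proposition 4.1 (Stable or controllable cycles):** Let Assumption 4.1 hold. Suppose that each cycle in $\mathcal Z$ is either controllable, or stable and satisfies LICQ. Then there are weights for which Assumption 4.2 holds. If all are controllable, one can take $W_i=I$. At a stable cycle without active state bounds, LICQ is automatic.

*Proof:* Let $z$ be controllable, and let $B_i^F$ consist of the free columns of $B_i$. Any variation of $s_i$ and of the free part of $q_i$ extends to an element of $\mathcal T(z)$, by steering back during the other $N-1$ steps. Hence $\zeta\in\mathcal E(z)$ implies
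$$\zeta_i=A_i^\top\zeta_{i+1},\qquad (B_i^F)^\top\zeta_{i+1}=0\qquad\text{for all }i,$$
and controllability gives $\zeta=0$. A violation of LICQ would solve the same equations. So LICQ holds and (2) is vacuous.

The controllable cycles form a relatively open subset of $\mathcal Z$. Its complement $\mathcal Z_1$ is compact and consists of stable cycles. Near $\mathcal Z_1$, the periodic Lyapunov equation
$$X_i=I+A_i^\top X_{i+1}A_i \tag{3}$$
has a unique solution, which is positive definite and continuous in $z$. Interpolate between $X_i$ and $I$ with a continuous cutoff that leaves $X_i$ unchanged on $\mathcal Z_1$, and let $W_i$ be the square root. On $\mathcal Z_1$ we get $\|W_{i+1}A_iW_i^{-1}\|^2\le1-1/\|X_i\|$, which implies (2). The last claim holds because $\partial G/\partial s$ is invertible at a stable cycle. ∎

We call $\gamma$ a *conditioning constant* if, at every $z\in\mathcal Z$ and for all nonzero $\lambda$ and $\eta$,
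$$\max\{\|\nabla G\|,\|W_i\|,\|W_i^{-1}\|\}<\gamma,\qquad \|\lambda\|<\gamma\|(\nabla G^\top\lambda)_F\|, \tag{4}$$
$$\sum_i\|W_{i+1}A_iW_i^{-1}\eta_i\|^2<\Big(1-\frac1\gamma\Big)\sum_i\|\eta_i\|^2+\gamma\min_v\sum_i\|\Pi\pi_i^\top W_i^\top\eta_i-v\|^2 . \tag{5}$$
Lemma 4.1 below shows that such a constant exists.

**Theorem 4.1 (Closed-loop convergence):** Let Assumptions 4.1 and 4.2 hold, let $\gamma$ be a conditioning constant, and set $\beta=2\gamma^2+1$. There are $\theta_0,M_0>0$, depending only on $\gamma$, with the following property. Given $0<\theta\le\theta_0$, $M\ge M_0/\theta$ and $\kappa>0$, there are $\Delta,\varrho_0,c>0$ such that, for all $\varrho\ge\varrho_0$ and all initial data satisfying
$$z^0\in\Omega,\qquad \operatorname{dist}(z^0,\mathcal Z)+\|\pi_0z^0-x_0\|\le\varrho^{-2/3},\qquad\|\mu^0\|\le\varrho^{1/3}, \tag{6}$$
the closed loop is well defined and:

1. For all $k$, one has $u_k\in\mathcal U$, $(x_k,u_k)\in\mathcal O$ and $\operatorname{dist}(x_k,\mathcal X)\le c\varrho^{-1/2}$.
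2. The sequence $(z^k,\mu^k)$ has finite length and converges to a KKT pair $(z^*,\mu^*)$ of (1). Moreover, $(x_k,u_k)-(s_k^*,q_k^*)\to0$.
3. The average closed-loop cost converges to $J(z^*)/N$, and $J(z^*)\le J(z^0)+c\varrho^{-1/3}$.
4. If $z^*$ satisfies the second-order sufficient condition, the convergence is exponential.

Condition (6) asks only for near feasibility. It holds for any $z^0\in\mathcal Z$ with $x_0=\pi_0z^0$ and $\mu^0=0$. If $f$ is affine and $l$ and $\mathcal O$ are convex, the limit is a globally optimal cycle.

### B. Estimates for one time step

**Lemma 4.1 (Uniform conditioning):** A conditioning constant exists. For each such constant there is $\delta>0$ with the following property. If $\operatorname{dist}(\hat z,\mathcal Z)\le\delta$, then $\mathcal B:=\mathcal B(\hat z,\delta)$ lies in $\mathcal O^N$, and there is a set $F$ of coordinates that are free throughout $\mathcal B$. With this $F$, (4) and (5) hold when each matrix in them is evaluated at any point of $\mathcal B$. The matrices $A_i$ may also be averaged over such points.

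*Proof:* Fix $\bar z\in\mathcal Z$. The minimum in (5) is a positive semidefinite quadratic form in $\eta$. Its kernel is the subspace on which (2) is assumed. By Finsler's lemma and LICQ, (4) and (5) hold at $\bar z$ for all large $\gamma$.

Keep the free set $F$ of $\bar z$ fixed. By LICQ, the projector $\Pi$ is then continuous in $z$. The strict inequalities persist under small independent perturbations of all the matrices, hence on some ball $\mathcal B(\bar z,3\delta_{\bar z})$. Nearby cycles have free sets containing $F$, and enlarging $F$ only increases the right-hand sides. Compactness gives a common $\gamma$.

For any conditioning constant, cover $\mathcal Z$ by finitely many of the corresponding balls $\mathcal B(\bar z,\delta_{\bar z})$ and let $\delta$ be the smallest radius. ∎

From now on, $C$ denotes constants that depend only on $\gamma$. Constants $C'$ may also depend on the problem and on $\theta,M,\kappa$. They do not depend on $\varrho$, on $\Delta\le1$, or on the number $\varepsilon\le1$ introduced below. Define
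$$e_k:=\hat W_k(\pi_kz^k-x_k),\qquad \eta_k:=\sigma\hat W_k(\pi_kz^{k+1}-x_k),\qquad g_k:=\mu^{k+1}-\mu^k,$$
$$D_k:=\mathcal L_k(z^k)-\mathcal L_k(z^{k+1}),\qquad R_k:=\operatorname{dist}\big(0,\nabla\mathcal L_k(z^{k+1})+\mathcal N_\Omega(z^{k+1})\big),$$
$$r_k:=r(z^k,\mu^k),\qquad p_k:=\|\mu^k\|^2/\varrho+\varrho\|G(z^k)\|^2+\sigma\|e_k\|^2 .$$
The dual update gives
$$\nabla\mathcal L_k(z^{k+1})=\nabla_zL(z^{k+1},\mu^{k+1})+\pi_k^\top\hat W_k^\top\eta_k. \tag{7}$$

**Lemma 4.2 (One time step):** Let $\mathcal B$ be as in Lemma 4.1. Suppose that $z^k\in\Omega$, $\mathcal B(z^k,3\Delta)\subseteq\mathcal B$ and $p_k\le1$. If $\varrho$ is large enough, given $\theta,M,\kappa,\Delta$, then $\|z^{k+1}-z^k\|\le2\Delta$, $(x_k,u_k)\in\mathcal O$, and
$$\|z^{k+1}-z^k\|^2\le\frac{2D_k}{\kappa},\qquad R_k^2\le\frac{C\varrho D_k}{M},\qquad p_{k+1}\le C'(p_k+\Delta). \tag{8}$$
Moreover, for an average $\tilde A_k$ of $A_k$ over points of $\mathcal B$,
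$$\|\sigma e_{k+1}-\hat W_{k+1}\tilde A_k\hat W_k^{-1}\eta_k\|\le\gamma\theta\|g_k\|. \tag{9}$$

*Proof:* Write $\mathcal L_k=J+Q-\|\mu^k\|^2/(2\varrho)$, where
$$Q(z):=\frac1{2\varrho}\|\mu^k+\varrho G(z)\|^2+\frac\sigma2\|\hat W_k(\pi_kz-x_k)\|^2 .$$
Note that $Q(z^k)\le p_k$. Suppose that $y^j\in\mathcal B(z^k,2\Delta)$ and $\mathcal L_k(y^j)\le\mathcal L_k(z^k)$, as is the case for $j=0$. Then
$$Q(y^j)\le p_k+C'\Delta. \tag{10}$$
Hence $\|\nabla\mathcal L_k(y^j)\|\le C'\sqrt\varrho$ and $\|y^{j+1}-y^j\|\le C'/\sqrt\varrho$. It follows that $\|\mu^k+\varrho G\|\le C'\sqrt\varrho$ on the segment $[y^j,y^{j+1}]$.

On this segment, $\nabla^2\mathcal L_k$ differs from $\varrho\nabla G^\top\nabla G+\sigma\pi_k^\top\hat W_k^\top\hat W_k\pi_k$ by at most $C'\sqrt\varrho$. For large $\varrho$, therefore,
$$-\frac{\varrho}{M}I\preceq\nabla^2\mathcal L_k\prec\beta\varrho I. \tag{11}$$
The descent lemma gives
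$$\mathcal L_k(y^{j+1})\le\mathcal L_k(y^j)-\frac{\beta\varrho}2\|y^{j+1}-y^j\|^2 .$$
Once $MC'/\sqrt\varrho\le\Delta$, this argument applies to all $M$ steps by induction. Summing,
$$D_k\ge\kappa\|y^0-z^k\|^2+\frac{\beta\varrho}{2M}\|z^{k+1}-y^0\|^2,$$
which gives the first bound in (8) when $\beta\varrho\ge2M\kappa$.

By (11) and nonexpansiveness of $P_\Omega$, each gradient step is at most $1+1/M$ times as long as the previous one. So the length $\ell$ of the last step is at most three times that of any other, and $D_k\ge M\beta\varrho\ell^2/18$. The optimality condition of the last projection gives $R_k\le2\beta\varrho\ell$. This proves the second bound.

For $j=M$, (10) reads
$$\|\mu^{k+1}\|^2/\varrho+\|\eta_k\|^2/\sigma\le2p_k+C'\Delta. \tag{12}$$
In particular, $\|\pi_kz^{k+1}-x_k\|\le\Delta$ for large $\varrho$. Replacing node $k$ of $z^{k+1}$ by $x_k$ thus gives a point of $\mathcal B$, and $(x_k,u_k)\in\mathcal O$. In terms of the components of $z^{k+1}$,
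$$s_{k+1}-x_{k+1}=G_k(z^{k+1})+f(s_k,q_k)-f(x_k,q_k)=G_k(z^{k+1})+\tilde A_k(s_k-x_k).$$
Multiplying by $\sigma\hat W_{k+1}$ proves (9). Since $\|\tilde A_k\|\le\gamma$ and $\varrho G(z^{k+1})=g_k$, the third bound in (8) follows from (9) and (12). ∎

### C. Decrease over one period

For a constant $K\ge4\gamma^2$, define
$$\Phi_k:=\mathcal L_k(z^k)+\frac K\varrho r_k^2 .$$
At points of $\Omega\cap\mathcal B$, normal vectors vanish on $F$. Hence (4) and the inequality $\mu^\top G\ge-\|\mu\|^2/\varrho-\varrho\|G\|^2/4$ give, for $z^k\in\Omega\cap\mathcal B$,
$$\|\mu^k\|\le\gamma r_k+C',\qquad \Phi_k-J(z^k)\ge\frac{p_k}4-\frac{C'}\varrho. \tag{13}$$
The next lemma is stated for the first period and applies equally to every later one. With sums over $k=0,\dots,N-1$, put
$$D:=\sum D_k,\qquad H:=\sum\|\eta_k\|^2,\qquad S:=\sum\|g_k\|^2 .$$

**Lemma 4.3 (One period):** There are $K,\theta_0,M_0$, depending only on $\gamma$, with the following property. Fix $\theta\le\theta_0$, $M\ge M_0/\theta$ and $\kappa>0$. Choose $\varepsilon$, $\Delta$ and $1/\varrho$ sufficiently small, in this order. If
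$$z^0\in\Omega,\qquad\operatorname{dist}(z^0,\mathcal Z)\le\delta,\qquad\Phi_0-J(z^0)\le\varepsilon, \tag{14}$$
then Lemma 4.2 applies at $k=0,\dots,N-1$. Furthermore, $p_N\le1$, $\|z^N-z^0\|\le\delta$, $\Phi_N-J(z^N)\le\varepsilon$, and
$$\Phi_0-\Phi_N\ge\frac D2+\frac{H+S+r_N^2}\varrho. \tag{15}$$

*Proof:* Take $\mathcal B=\mathcal B(z^0,\delta)$, with $F$ from Lemma 4.1 and $\Pi$ evaluated at $z^0$.

*Step 1: a priori bounds.* By (13), $p_0\le5\varepsilon$ for large $\varrho$. Let $\Delta\le\min\{\varepsilon,\delta/(2N+3)\}$. For small $\varepsilon$, Lemma 4.2 applies $N$ times and gives $z^k\in\mathcal B$ and $p_k\le C'\varepsilon\le1$ for $k\le N$.

The maps $\nabla_zL(\cdot,\mu^k)$ therefore have a common Lipschitz constant $m$ on $\mathcal B$, with $m^2\le C'(1+\varepsilon\varrho)$. Put $\tau:=m\max_{j,k\le N}\|z^j-z^k\|$. By (8), $\tau^2\le2Nm^2D/\kappa$. For small $\varepsilon$ and large $\varrho$ this gives $N\tau^2\le\varrho D/M$. Hence
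$$\sum_k(R_k^2+\tau^2)\le C\varrho D/M. \tag{16}$$

*Step 2: dual increments.* We have
$$\nabla G(z^{k+1})^\top g_k=\nabla_zL(z^{k+1},\mu^{k+1})-\nabla_zL(z^{k+1},\mu^k).$$
Restricting to $F$ and using (4) gives $\|g_k\|\le\gamma(r_{k+1}+r_k+\tau)$. By (7), $r_{k+1}\le R_k+\gamma\|\eta_k\|$. With (16),
$$r_N^2\le C(H+\varrho D/M),\qquad S\le C(r_0^2+H+\varrho D/M). \tag{17}$$

*Step 3: anchor terms.* The projector $\Pi$ annihilates the range of $\nabla G(z^0)^\top$ and all normal vectors at points of $\Omega\cap\mathcal B$. Applying it to (7) yields
$$\|\Pi\pi_k^\top\hat W_k^\top\eta_k+\Pi\nabla J(z^0)\|\le R_k+\tau .$$
The vector $\Pi\nabla J(z^0)$ does not depend on $k$, and the anchor visits every node once. So (5), with $v=-\Pi\nabla J(z^0)$, gives
$$\sum_k\|\hat W_{k+1}\tilde A_k\hat W_k^{-1}\eta_k\|^2\le(1-1/\gamma)H+C\varrho D/M .$$
By (9) and Young's inequality,
$$\sum_k\big(\|\sigma e_{k+1}\|^2-\|\eta_k\|^2\big)\le-\frac H{2\gamma}+C\theta^2S+\frac{C\varrho D}M. \tag{18}$$

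*Step 4: decrease.* The dual update and the motion of the plant change the augmented Lagrangian by exactly
$$\mathcal L_{k+1}(z^{k+1})-\mathcal L_k(z^{k+1})=\frac{\|g_k\|^2}\varrho+\frac{\|\sigma e_{k+1}\|^2-\|\eta_k\|^2}{2\sigma}.$$
Sum over the period, then use (18) and the bound on $S$ in (17). For a constant $C_1$ depending only on $\gamma$,
$$\varrho\big(\mathcal L_N(z^N)-\mathcal L_0(z^0)\big)\le-\varrho D-S-\frac H{4\gamma\theta}+C_1\Big(r_0^2+H+\frac{\varrho D}{\theta M}\Big).$$
Set $K:=\max\{C_1,4\gamma^2\}$, add $K(r_N^2-r_0^2)$, and use the bound on $r_N^2$ in (17). For a constant $C_2$ depending only on $\gamma$,
$$\varrho(\Phi_N-\Phi_0)\le-\Big(1-\frac{C_2}{\theta M}\Big)\varrho D-\Big(\frac1{4\gamma\theta}-C_2\Big)H-S-r_N^2 .$$
The choices $\theta_0:=1/(4\gamma(C_2+1))$ and $M_0:=2C_2$ give (15).

*Step 5: invariance.* Write $E_k:=\Phi_k-J(z^k)$. By (9), (13) and $G(z^N)=g_{N-1}/\varrho$,
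$$E_N\le C_3(1+H+S+r_N^2)/\varrho$$
for a constant $C_3$ of type $C'$. Combine this with (15) and $\Phi_0-\Phi_N\le E_0-E_N+C'\Delta$ to obtain
$$(1+C_3)E_N\le C_3\varepsilon+C'(\Delta+1/\varrho).$$
Thus $E_N\le\varepsilon$ when $\Delta$ and $1/\varrho$ are small. ∎

### D. Convergence of the closed loop

We use the following form of the Łojasiewicz inequality [21, Thm. 3.1]. Let $V$ be analytic near a point $\bar\omega$ of a box $\Omega'$. Then there are $\vartheta\in[\frac12,1)$ and $c_0>0$ such that, for $\omega\in\Omega'$ near $\bar\omega$,
$$|V(\omega)-V(\bar\omega)|^\vartheta\le c_0\operatorname{dist}\big(0,\nabla V(\omega)+\mathcal N_{\Omega'}(\omega)\big). \tag{19}$$

*Proof of Theorem 4.1:* Condition (6) implies $\Phi_0-J(z^0)\le C'\varrho^{-1/3}$ and $\Phi_0\le\bar J+C'\varrho^{-1/3}$. So (14) holds for large $\varrho$.

Suppose that Lemma 4.3 has been applied up to time $k=jN$. By (13) and (15),
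$$\operatorname{dist}(z^k,\mathcal Z)\le2\delta,\qquad\|G(z^k)\|\le\varrho^{-1/2},\qquad J(z^k)\le\bar J+C'\varrho^{-1/3}.$$
As $\varrho\to\infty$, points of $\Omega$ with these properties can accumulate only in $\mathcal Z$. Hence $\operatorname{dist}(z^k,\mathcal Z)\le\delta/2$ once $\varrho$ exceeds a threshold independent of $j$. Condition (14) thus holds again at time $k$. By induction, Lemma 4.3 applies in every period and $p_k\le1$ for all $k$. This proves claim 1.

Now fix $\varrho$, and let $C_\varrho$ denote constants that may depend on $\varrho$ and on the run. Let $d_j^2$ be the right-hand side of (15) in period $j$. The values $\Phi_{jN}$ decrease to a limit $\Phi^*$, which is finite by (13). The gaps $\phi_j:=\Phi_{jN}-\Phi^*$ satisfy $\phi_j-\phi_{j+1}\ge d_j^2$.

We have $\Phi_{jN}=V(\omega_j)$, where $\omega_j:=(z^{jN},\mu^{jN},e_{jN},r_{jN})$ is bounded and
$$V(z,\mu,e,t):=L(z,\mu)+\frac\varrho2\|G(z)\|^2+\frac\sigma2\|e\|^2+\frac K\varrho t^2$$
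is analytic. Take for $\Omega'$ the box defined by $z\in\Omega$. By (9) and the definition of $d_{j-1}$,
$$r_{jN}+\|G(z^{jN})\|+\|e_{jN}\|\le C_\varrho d_{j-1}. \tag{20}$$
So the distance in (19) is at most $C_\varrho d_{j-1}$ at $\omega_j$.

The cluster set of $(\omega_j)$ is compact, and $V=\Phi^*$ on it. Covering it by finitely many neighbourhoods gives $\phi_j^\vartheta\le C_\varrho d_{j-1}$ for some $\vartheta<1$ and all large $j$. By concavity,
$$d_j^2\le C_\varrho d_{j-1}\big(\phi_j^{1-\vartheta}-\phi_{j+1}^{1-\vartheta}\big),$$
which is trivial if $\phi_j=0$. Therefore
$$2d_j\le d_{j-1}+C_\varrho\big(\phi_j^{1-\vartheta}-\phi_{j+1}^{1-\vartheta}\big),$$
and $\sum_jd_j<\infty$.

By (8) and (9), every $k$ in period $j$ satisfies
$$\|z^{k+1}-z^k\|+\|g_k\|+\|e_{k+1}\|\le C_\varrho d_j .$$
So $(z^k,\mu^k)$ has finite length and $e_k\to0$. By (20) and closedness of the graph of $\mathcal N_\Omega$, the limit is a KKT pair. This proves claim 2. Claim 3 follows, since $J(z^*)=\Phi^*\le\Phi_0$.

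For claim 4, note that LICQ holds at $z^*$ by Lemma 4.1. Together with the second-order sufficient condition, it implies the error bound [22]
$$\|z-z^*\|\le C_\varrho\big(r(z,\mu)+\|G(z)\|\big)$$
for $z\in\Omega$ and $(z,\mu)$ near $(z^*,\mu^*)$. Since $\Omega$ is convex and $L(z^*,\mu)=J(z^*)$,
$$L(z,\mu)-J(z^*)\le r(z,\mu)\|z-z^*\|+C_\varrho\|z-z^*\|^2 .$$
With (20), this gives $\phi_{j+1}\le C_\varrho d_j^2\le C_\varrho(\phi_j-\phi_{j+1})$. Hence $\phi_j$ and $d_j$ decay geometrically. ∎

**Remark 4.1:** Condition (2) cannot simply be dropped. Suppose that all inputs of a KKT cycle are saturated with nonzero multipliers. Near this fixed point, gradient projections leave the inputs at their bounds and the plant runs in open loop. If the cycle is unstable, no choice of $M$ and $\varrho$ stabilises it.

### E. Avoidance of saddle points

When small oscillations improve on the best steady state, that steady state is still a KKT cycle. Theorem 4.1 does not exclude it as a limit. The next result does so for almost all initial data, provided that the improvement is visible at second order and the bounds are imposed through barriers.

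**Theorem 4.2 (Second-order limits):** In Theorem 4.1, suppose that $\Omega=\mathbb R^n$, the weights do not depend on $z$, the refinement is omitted, and $\partial f/\partial x$ is invertible on $\mathcal O$. If $\varrho$ is large enough, then for Lebesgue almost every $(z^0,\mu^0,x_0)$ satisfying (6), the matrix $\nabla^2_{zz}L(z^*,\mu^*)$ is positive semidefinite on $\ker\nabla G(z^*)$.

The invertibility condition holds whenever $f$ is the flow map of a differential equation.

*Proof:* Let $\Psi$ map $w=(z^0,\mu^0,x_0)$ to $(z^N,\mu^N,x_N)$. It is a composition of smooth maps, each of which changes only one of the three components. Their Jacobians are invertible, by (11) for the gradient steps and by hypothesis for the plant. So $\Psi$ is a local diffeomorphism along all the runs considered. Also, $\Phi_0=\Phi(w)$ is now a smooth function of $w$.

Let $w^*=(z^*,\mu^*,s_0^*)$ be a limit at which the reduced Hessian has an eigenvalue $-a<0$, with unit eigenvector $\xi\in\ker\nabla G(z^*)$. Choose $\lambda$ with $\nabla^2_{zz}L\,\xi+\nabla G^\top\lambda=-a\xi$. The point $w^*$ is fixed by $\Psi$ and critical for $\Phi$. Let $\varphi$ be the quadratic term of $\Phi$ at $w^*$. For $v_0:=(\xi,\lambda,\pi_0\xi)$,
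$$\varphi(v_0)=-a/2+Ka^2/\varrho .$$
By (13), $\|\mu^*\|\le C'$, so $a\le C'$. Thus $\varphi(v_0)<0$ for large $\varrho$, uniformly in $w^*$.

Since $\operatorname{dist}(z^*,\mathcal Z)\le\delta/2$, condition (14) holds near $w^*$. There, (15) and (20) give
$$\Phi(w)-\Phi(\Psi(w))\ge c_1\|\nabla\Phi(\Psi(w))\|^2$$
for some $c_1>0$. Let $T:=\nabla\Psi(w^*)$ and expand to second order. A quadratic form is bounded in modulus by a multiple of its squared gradient norm. Hence, for some $c_2\in(0,1)$,
$$\varphi(v)-\varphi(Tv)\ge c_2|\varphi(Tv)|\quad\text{for all }v .$$
It follows that $\varphi(T^jv_0)\le(1-c_2)^{-j}\varphi(v_0)$. So $T$ has an eigenvalue of modulus greater than one.

By the centre-stable manifold theorem [23, Thm. III.7], $w^*$ has a neighbourhood in which all points whose forward orbits stay there lie on a submanifold of positive codimension. Countably many such neighbourhoods cover all limits of this type. The initial data leading to them lie in countably many preimages of null sets under local diffeomorphisms, and hence form a null set. ∎

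### F. Dependence on the horizon

A gradient projection costs $O(N)$ operations, as does solving (3). The following result therefore gives $O(N)$ work per time step, apart from the optional refinement. The constants $\varrho_0$ and $\Delta$ may still depend on $N$.

**Proposition 4.2 (Iteration count):** Suppose that, on $\mathcal Z$, no state bound is active and $\|A_i\|,\|B_i\|\le b$. Assume that one of the following holds throughout $\mathcal Z$.

1. Products of $j\ge0$ consecutive matrices $A_i$ have norm at most $ba^j$, with $a<1$, and $W_i=X_i^{1/2}$ is given by (3).
2. $W_i=I$, $N\ge2\nu$, and from every node the linearised plant can be steered from any $\chi$ to any $\chi'$ in $\nu$ steps, by free inputs of norm at most $b(\|\chi\|+\|\chi'\|)$.

Then $\gamma$, and hence $\beta$, $\theta$ and $M$, can be chosen as functions of $(a,b)$ or $(\nu,b)$ alone.

*Proof:* In both cases $\|\nabla G\|\le1+2b$. In the first, geometric series give $I\preceq X_i\preceq b^2(1-a^2)^{-1}I$ and $\|(\partial G/\partial s)^{-1}\|\le b/(1-a)$. Together with the contraction estimate in the proof of Proposition 4.1, these imply (4) and (5).

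In the second case, a defect in one shooting constraint can be removed within $\nu$ steps. The free columns of $\nabla G$ thus have a cyclically banded right inverse with bounded blocks, which gives (4).

Next, steer from $0$ at node $i-\nu$ to $\eta_i$ at node $i$, and back to $0$ at node $i+\nu$. This produces $\xi\in\mathcal T(z)$ with $\|\xi\|\le c_3\|\eta_i\|$, where $c_3$ depends only on $\nu$ and $b$, and
$$\|\eta_i\|^2=\xi^\top\big(\Pi\pi_i^\top\eta_i-\Pi\pi_{i+\nu}^\top\eta_{i+\nu}\big).$$
Hence $\sum_i\|\eta_i\|^2\le4c_3^2\sum_i\|\Pi\pi_i^\top\eta_i-v\|^2$ for every $v$, which gives (5). ∎

## V. COMPARISON WITH THE EXACT CONTROLLER

### A. Stalling of the exact controller

Say that the exact controller *rests* at a cycle $z$ if, for every $i$, $z$ is a local minimiser of $J$ among the cycles with the same node $s_i$. A warm-started local solver then has no reason to change the plan.

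**Proposition 5.1 (Resting cycles):** Let $z^*$ be a cycle satisfying LICQ.

1. If $\mathcal E(z^*)=\{0\}$ and the exact controller rests at $z^*$, then $z^*$ is a KKT cycle.
2. Suppose that $z^*$ is a KKT cycle with strict complementarity, and that every $\pi_i$ is injective on $\mathcal T(z^*)$. Then the exact controller rests at every nearby cycle with the same active bounds. These cycles form a manifold of dimension $\dim\mathcal T(z^*)$.

*Proof:* If $\mathcal E(z^*)=\{0\}$, each $\Pi\pi_i^\top$ is injective, so each anchored problem satisfies LICQ. The anchor multipliers exist and form an element of $\mathcal E(z^*)$. They vanish, which proves the first claim.

For the second claim, LICQ allows nearby cycles to be parametrised by $(\alpha,\chi)$. Here $\alpha\in\mathcal T(z^*)$, and $\chi\ge0$ collects the slacks of the active bounds. At $z^*$ we have $\partial_\alpha J=0$ and $\partial_\chi J>0$ componentwise.

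If $(\alpha',\chi')$ and $(\alpha,0)$ have the same node $s_i$, injectivity gives $\|\alpha'-\alpha\|=O(\|\chi'\|)$. In a small neighbourhood of $z^*$, the cost of the first cycle therefore exceeds that of the second by at least a positive multiple of $\|\chi'\|$. ∎

The second case concerns cycles that are saturated almost everywhere, so that they have no more degrees of freedom than the plant has states. If $\dim\mathcal T(z^*)\ge1$ and $z^*$ is a strict local minimiser, the exact controller rests at suboptimal cycles arbitrarily close to it. Theorem 4.1 still applies if the cycles in $\mathcal Z$ are stable and satisfy LICQ.

### B. Example

Consider
$$f(x,u)=\tfrac12x+u,\qquad l(x,u)=xu,\qquad\mathcal U=[-1,1],\qquad\mathcal X=\mathbb R,\qquad N=2 .$$
The cycles are given by $s_0=\frac23q_0+\frac43q_1$ and $s_1=\frac43q_0+\frac23q_1$. Their cost is
$$J=\tfrac23\big(q_0^2+4q_0q_1+q_1^2\big)=\tfrac32s_0^2-2q_1^2=\tfrac32s_1^2-2q_0^2 .$$
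There are three KKT cycles. One is the best steady state $q=0$, with average cost $0$. The others are the global minimisers $q=\pm(1,-1)$, with average cost $-2/3$.

Let $x_0\in(0,2/3)$, and let the exact controller use a global solver. At time $0$ it maximises $|q_1|$ subject to $s_0=x_0$. The unique solution is $q=(-1,t)$, with $t=\frac12+\frac34x_0$. At time $1$ it maximises $|q_0|$ subject to $2q_0+q_1=t-2$, and the unique solution is the same cycle. The plan never changes. The average cost is
$$\tfrac13(1-4t+t^2)\in\big(-\tfrac23,-\tfrac14\big),$$
and it tends to $-1/4$ as $x_0\to0$.

Now start Algorithm 1 from this same cycle, with $\mu^0=0$ and $W_i=1$. Since $A_i=\frac12$, Assumptions 4.1 and 4.2 hold with $\mathcal Z$ the set of all cycles. Tune the algorithm as in Theorem 4.1. Because $J(z^0)<-\frac12$, the limit has negative cost for large $\varrho$, so it is a global minimiser. Its critical cone is trivial, and the convergence is exponential. The real-time controller thus attains the optimal average cost $-2/3$ from every $x_0\in(0,2/3)$, whereas the exact controller attains it from none.

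## VI. CONCLUSIONS

A fixed number of primal iterations and one dual update per time step suffice to drive a nonlinear plant to a KKT cycle of its periodic economic problem. This holds for analytic data and suitable tuning, from near any cycle in a compact sublevel set that satisfies Assumption 4.2. For stable plants, relaxing the initial condition also removes the suboptimal cycles at which the exact controller can stall.

The analysis is nominal and requires a nearly feasible initial plan. Hard state bounds are met up to $O(\varrho^{-1/2})$ during the transient, and the penalty threshold is not explicit. For nonconvex problems, the limit need not be globally optimal.

## REFERENCES

[1] J.-H. Hours, H. Shukla and C. N. Jones, "A parametric augmented Lagrangian algorithm for real-time economic NMPC," *European Control Conf.*, 2016.

[2] J.-H. Hours and C. N. Jones, "A parametric nonconvex decomposition algorithm for real-time and distributed NMPC," *IEEE Trans. Autom. Control*, vol. 61, 2016.

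[3] M. Diehl, H. G. Bock and J. P. Schlöder, "A real-time iteration scheme for nonlinear optimization in optimal feedback control," *SIAM J. Control Optim.*, vol. 43, 2005.

[4] V. M. Zavala and M. Anitescu, "Real-time nonlinear optimization as a generalized equation," *SIAM J. Control Optim.*, vol. 48, 2010.

[5] D. Liao-McPherson, M. M. Nicotra and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 2020.

[6] A. Zanelli, Q. Tran-Dinh and M. Diehl, "A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control," *Automatica*, vol. 134, 2021.

[7] P. O. M. Scokaert, D. Q. Mayne and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[8] C. Feller and C. Ebenbauer, "A stabilizing iteration scheme for model predictive control based on relaxed barrier functions," *Automatica*, vol. 80, 2017.

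[9] S. Na, "Global convergence of online optimization for nonlinear model predictive control," *NeurIPS*, 2021.

[10] B. Houska and M. A. Müller, "Cost-to-travel functions: A new perspective on optimal and model predictive control," *Systems Control Lett.*, vol. 106, 2017.

[11] Y. Wang, J. R. Salvador, D. Muñoz de la Peña, V. Puig and G. Cembrano, "Economic model predictive control based on a periodicity constraint," *J. Process Control*, vol. 68, 2018.

[12] J. Köhler, M. A. Müller and F. Allgöwer, "Analysis and design of model predictive control frameworks for dynamic operation: An overview," arXiv:2307.03004.

[13] J. Köhler, M. A. Müller and F. Allgöwer, "Periodic optimal control of nonlinear constrained systems using economic model predictive control," arXiv:2005.05245.

[14] L. Schwenkel, A. Hadorn, M. A. Müller and F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation," arXiv:2205.03118.

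[15] J. Mair, L. Schwenkel, M. A. Müller and F. Allgöwer, "On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation," arXiv:2604.12840.

[16] J. Köhler and M. N. Zeilinger, "A model predictive control framework with robust stability guarantees under unbounded disturbances," arXiv:2207.10216.

[17] J. Bolte, S. Sabach and M. Teboulle, "Nonconvex Lagrangian-based optimization: Monitoring schemes and global convergence," *Math. Oper. Res.*, vol. 43, 2018.

[18] G. Di Pillo and L. Grippo, "A new class of augmented Lagrangians in nonlinear programming," *SIAM J. Control Optim.*, vol. 17, 1979.

[19] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[20] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

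[21] J. Bolte, A. Daniilidis and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, 2007.

[22] W. W. Hager and M. S. Gowda, "Stability in the presence of degeneracy and error estimation," *Math. Program.*, vol. 85, 1999.

[23] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.
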